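\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hr}{\widehat{\rho}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{B\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\begin{document}
\title{\bf The Price of Unknown Weights in Quantum Tomography:\\
One Copy per Redundant Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much is lost when the weights of regularized linear regression for quantum state tomography must be learned from the data. With the true weights, a ridge penalty is known to push the whole mean-square error matrix below the Cram\'er--Rao bound at every state. We consider informationally complete measurements with $M$ rank-one outcomes in dimension $d$. First, we show that no function of the data has this property, at any sample size. Next, we prove that the statistical curvature of the model, averaged along the pure states, is the degree of a rational curve and equals $M-d^2$. As a consequence, for large samples a reweighted ridge estimate falls behind the Cram\'er--Rao bound by exactly $M-d^2$ copies on average, whatever its gain. Finally, we prove that this cost is optimal: among all estimators for almost every measurement, and among asymptotically unbiased estimators for every measurement. Worked examples illustrate the results.
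\end{abstract}

\section{Introduction}

Quantum state tomography recovers a density matrix from measurements on identical copies. Since Born's rule is linear, the task can be treated as a linear regression \citep{qi}. Many measurements in use are overcomplete, meaning that the number $M$ of outcomes exceeds the number $d^2$ of regression coefficients. The accuracy then depends on how the outcomes are weighted. The best weights are the reciprocals of the outcome probabilities, and with them least squares attains the Cram\'er--Rao bound \citep{dariano,zhu}. The same freedom in weighting is now widely used to improve classical shadows \citep{fischer,caprotti}.

\citet{mu} added an $\ell_2$ penalty to the weighted regression. Their Theorem~3 shows that a small gain lowers the entire mean-square error (MSE) matrix, so that every observable is estimated better than the Cram\'er--Rao bound. The weights in that theorem depend on the unknown state. Replacing them by empirical weights is harmless to first order. However, the benefit of the penalty is of order $n^{-2}$ for $n$ copies, and \citet{zhu} observed numerically that the mean-square effect of the replacement is also of order $n^{-2}$. This raises a question: what does it cost to learn the weights, and can regularization pay for it?

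General statistical theory gives part of the answer. The $n^{-2}$ term of a smooth, bias-corrected estimator is governed by the statistical curvature of the model \citep{rao,efron,amari}, and can be expressed as a number of lost observations \citep{hl70}. See \citet{carroll} for estimated weights in regression. But a regularizer works through its bias, and in various models a suitable bias beats the Cram\'er--Rao bound everywhere \citep{eldar}. Multinomial frequencies are admissible on the full simplex \citep{olkin}, whereas quantum states fill only part of the simplex, and for common scalar losses even maximum likelihood tomography is inadmissible \citep{ferrie}. To our knowledge, neither the total curvature of a tomographic model nor the possibility of offsetting it by a bias has been determined.

In this paper, we answer the question for measurements with rank-one effects, and establish the following results.
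\begin{itemize}
\item At every sample size, no estimator has an MSE matrix at most the Cram\'er--Rao bound for all pure states. The only exception is linear inversion when $M=d^2$, which gives equality.
\item The average curvature along the pure states is exactly $M-d^2$. It does not depend on the directions or the sizes of the effects.
\item A reweighted ridge estimate loses $M-d^2$ copies on average for every gain. No estimator loses less, for almost every measurement, for every one-qubit measurement and for every product of two such measurements. For all other measurements the same is true among estimators with bias $o(n^{-1/2})$.
\end{itemize}
The proofs rest on one observation: on a Bloch sphere of pure states, the logarithms of the outcome probabilities are harmonic up to a common term. We combine it with known techniques, namely differential inequalities for the bias \citep{hl51,olkin}, the link between admissibility and recurrence \citep{brown}, and the van Trees argument \citep{gl}.

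Section~\ref{sec2} sets up the model and the measure of cost. Section~\ref{sec3} treats finite samples, and Section~\ref{sec4} determines the asymptotic cost. Examples follow in Section~\ref{sec5} and conclusions in Section~\ref{sec6}. Proofs are in Appendix~A, and supporting lemmas are in Appendix~B.

\section{Problem Definition and Preliminaries}\label{sec2}

\subsection{The Regression Model}

Let $d\ge2$, and let $\mathsf E_m=v_mv_m^\dagger$, $1\le m\le M$, be a positive operator-valued measure (POVM) on $\C^d$, so that $\sum_m\mathsf E_m=\mathsf I$. Throughout, the $\mathsf E_m$ span the Hermitian matrices, and the $v_m$ are nonzero and pairwise non-parallel. Proportional effects can always be merged without losing information.

For Hermitian $X$ put $AX=(\tr(\mathsf E_mX))_m$. In an orthonormal operator basis, $A$ is a real $M\times d^2$ matrix of full column rank, and $A^\top c=\sum_mc_m\mathsf E_m$. Let $\Theta$ be the set of trace-one Hermitian $\rho$ for which $p=A\rho$ has positive entries. Let $\cD$ be the set of density matrices in $\Theta$, and let $\cT$ be the space of traceless Hermitian matrices. Unlabelled matrix norms are Frobenius norms.

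Each of $n$ copies is measured with the whole POVM, as in the simultaneous protocol of \citet[Section~2.3]{mu}. The frequency vector $y$ is thus such that $ny$ is multinomial with parameters $(n,p)$. An \emph{estimator} $\hr$ is any function of $y$ with values in the trace-one Hermitian matrices.

For $\rho\in\Theta$ and $u,w\in\cT$, define
\[
D=\diag(p),\qquad s_u=D^{-1}Au,\qquad \langle u,w\rangle_\rho=s_u^\top Ds_w .
\]
This is the Fisher inner product. The score in direction $u$ is $ns_u^\top y$, with mean zero and variance $n\|u\|_\rho^2$. Each observable $O$ determines a unique $u=u_\rho(O)\in\cT$ such that $\tr(Ow)=\langle u,w\rangle_\rho$ for all $w\in\cT$. The error in estimating $\tr(O\rho)$ is then $\langle\hr-\rho,u\rangle_\rho$.

\subsection{Regression with the True Weights}

For a positive vector $q$ and a gain $\gamma\ge0$, let
\begin{equation}\label{ridge}
\hr(q,\gamma)=\argmin_{X=X^\dagger,\ \tr X=1}\ n\sum_m\frac{(y_m-(AX)_m)^2}{q_m}+\gamma\tr(X^2).
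\end{equation}
The constrained weighted least squares estimate is $\hr^{\rm CWLS}=\hr(p,0)$. Its normal equations read $\langle\hr^{\rm CWLS}-\rho,u\rangle_\rho=s_u^\top y$. Hence its MSE in direction $u$ is $\|u\|_\rho^2/n$, the Cram\'er--Rao bound. We compare any other estimate with it through the \emph{excess}
\begin{equation}\label{excess}
\cE_n(\rho,u)=n^2\,\E_\rho\langle\hr-\rho,u\rangle_\rho^2-n\|u\|_\rho^2 .
\end{equation}
The matrix inequality $\mathbb{MSE}(\hr)\le\mathbb{MSE}(\hr^{\rm CWLS})$ means that $\cE_n(\rho,u)\le0$ for all $u$.

Theorem~3 of \citet{mu} is written for separate binary measurements, with weights $n/(p_m-p_m^2)$. Its proof uses only that the penalty multiplies the traceless part of an unbiased estimate with covariance $F$ by $(I+\gamma F)^{-1}$, so it applies to \eqref{ridge} too. It shows that $\hr(p,\gamma)$ has negative definite excess when $0<\gamma<2/(\tr\rho^2-1/d)$. In particular, $\gamma=2$ works at every state. Since $\hr(p,\gamma)$ uses $p$, it is not an estimator.

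\subsection{Averaging along the Pure States}

For an orthonormal pair $\psi,\phi$, the matrix $u_\phi=(\phi\psi^\dagger+\psi\phi^\dagger)/\sqrt2$ is a unit tangent to the pure states at $\psi\psi^\dagger$. If $f(\rho,u)$ is a quadratic form in $u$, put
\[
\bar f(\psi,\phi)=\tfrac12\big(f(\psi\psi^\dagger,u_\phi)+f(\psi\psi^\dagger,u_{i\phi})\big).
\]
Let $\Av(f)$ be the mean of $\bar f$ over a Haar-random orthonormal pair in $\C^d$. Let $\Av_\cV(f)$ be the same mean within a two-dimensional subspace $\cV$. We call $\cV$ a \emph{generic plane} if the projections of the $v_m$ onto $\cV$ are nonzero and pairwise non-parallel. Almost every $\cV$ is generic, and $\Av$ is the mean of $\Av_\cV$ over $\cV$.

For $f=\|u\|_\rho^2$ we have
\begin{equation}\label{gm}
\bar f=\sum_m|v_m^\dagger\phi|^2=1,
\end{equation}
a form of the equality of \citet{gm}. So the average Cram\'er--Rao bound is $1/n$ for every POVM. Since $1/n+\lambda/n^2=1/(n-\lambda)+O(n^{-3})$, an average excess of $\lambda$ amounts to losing $\lambda$ copies.

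\section{Regression with Unknown Weights}\label{sec3}

Our first theorem shows that no estimator can reproduce the improvement achieved by $\hr(p,\gamma)$.

\begin{thm}\label{thm1}
Let $n\ge1$ and let $\hr$ be any estimator.
\begin{enumerate}
\item[(i)] For every generic plane, $\Av_\cV(\cE_n)\ge0$. Equality holds if and only if $M=d^2$ and $\hr=A^{-1}y$. The same is true for $\Av(\cE_n)$.
\item[(ii)] There are $C,\epsilon_0>0$, depending only on the POVM, with the following property. If $0<\epsilon\le\epsilon_0$ and $\cE_n(\rho,u)\le-\lambda\|u\|_\rho^2$ for all $u$ and all pure $\rho$ with $\min_mp_m\ge\epsilon$, then $\lambda\le C/\log(1/\epsilon)$.
\end{enumerate}
\end{thm}

Thus the bound cannot be beaten even if the state is promised to be a superposition of two known generic vectors. For $M=d^2$, linear inversion is the unique minimizer of the average risk, although its output need not be a state. Projecting it onto the states lowers the Frobenius error, but must increase the MSE of some observable at some pure state.

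\begin{rem}
The rank-one assumption cannot simply be dropped. Take a complete POVM with $M=d^2$ and $\mathsf E_1\ge\mu\mathsf I$, $\mu>0$, and let $e_1$ be the first coordinate vector. The estimator $A^{-1}(ny+\mu e_1)/(n+\mu)$ has MSE
\[
\frac{n\|u\|_\rho^2+\mu^2(s_u)_1^2}{(n+\mu)^2}\le\frac{\|u\|_\rho^2}{n+\mu}
\]
at every state in $\cD$, because $p_1\ge\mu$.
\end{rem}

\section{The Asymptotic Cost of the Weights}\label{sec4}

The weights diverge as some $p_m$ tends to zero, which can make $\Av(\cE_n)$ infinite. In this section we therefore fix the POVM, let $n\to\infty$ on compact sets of states, and average afterwards.

\subsection{A Sum Rule for the Curvature}

Let $P$ be the orthogonal projector onto the range of $D^{-1/2}A$, that is, the hat matrix of the weighted regression. Put $Q=I-P$ and $S_u=\diag(s_u)$, and define
\begin{equation}\label{gamma}
\Gamma(\rho,u)=\|QS_uP\|^2 .
\end{equation}
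This is the squared exponential curvature of \citet{efron} and \citet{amari}, contracted once with the Fisher metric. It depends on the state and on the POVM in a complicated way, but its average is an integer.

\begin{thm}\label{thm2}
For every generic plane, $\Av_\cV(\Gamma)=M-d^2$. Hence $\Av(\Gamma)=M-d^2$.
\end{thm}

\subsection{Reweighted Regularized Regression}

Let $\gamma(\cdot)\ge0$ be any smooth function on $(0,\infty)^M$, for instance a constant. Define the reweighted estimate by two regressions:
\begin{equation}\label{rw}
\widetilde p=A\,\hr(y,0),\qquad \hr^{\rm RW}=\hr\big(\widetilde p,\gamma(y)\big).
\end{equation}
We return $\mathsf I/d$ instead if $y$ or $\widetilde p$ has a nonpositive entry, or if the norm of the result exceeds $1+\sup_\Theta\|\rho\|$.

\begin{thm}\label{thm3}
The excess of $\hr^{\rm RW}$ converges, uniformly on compact subsets of $\Theta\times\cT$, to
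\begin{equation}\label{lam}
\Lambda^\gamma(\rho,u)=\Gamma(\rho,u)+2\langle\partial_u\beta^\gamma,u\rangle_\rho+\langle\beta^\gamma,u\rangle_\rho^2,
\end{equation}
where $\beta^\gamma(\rho)\in\cT$ is defined by $\langle\beta^\gamma,w\rangle_\rho=-\gamma(p)\tr(\rho w)$ for $w\in\cT$. At every pure state of $\cD$ we have $\overline{\Lambda^\gamma}=\overline\Gamma$. Consequently, for every $\gamma(\cdot)$,
\[
\Av(\Lambda^\gamma)=M-d^2 .
\]
\end{thm}

\begin{rem}
The expansion \eqref{lam} has the classical Rao--Efron form. The new point is the identity $\overline{\Lambda^\gamma}=\overline\Gamma$: whatever the penalty gains in direction $u_\phi$, it loses in direction $u_{i\phi}$.
\end{rem}

\subsection{Optimality}

We now allow arbitrary estimators, with no smoothness assumption. Let $\Omega$ be the set of $\psi\in\C^d$ with $v_m^\dagger\psi\neq0$ for all $m$, and put
\[
T_\psi(\zeta)=\sum_m\Big(\frac{v_m^\dagger\zeta}{v_m^\dagger\psi}\Big)^2\mathsf E_m,\qquad \psi\in\Omega,\ \zeta\in\C^d .
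\]
We call the POVM \emph{nondegenerate} if, for some $\psi\in\Omega$, the matrices $T_\psi(\zeta)+T_\psi(\zeta)^\dagger$ span the Hermitian matrices. The entries are rational in $(\psi,\bar\psi)$, so this then holds for almost every $\psi$.

\begin{thm}\label{thm4}
Let $\Lambda$ be continuous on $\cD\times\cT$ and quadratic in $u$, with $\bar\Lambda$ integrable. Suppose that a sequence of estimators satisfies
\[
\cE_n(\rho,u)\le\Lambda(\rho,u)+o(1)
\]
uniformly on compact subsets of $\cD\times\cT$. Assume one of the following.
\begin{enumerate}
\item[(a)] The POVM is nondegenerate.
\item[(b)] Each pure state of $\cD$ has a neighborhood in $\cD$ on which the bias is uniformly $o(n^{-1/2})$.
\item[(c)] Each pure state of $\cD$ has a neighborhood in $\Theta$ on which $\cE_n(\rho,u)/\|u\|_\rho^2$ is bounded above, uniformly in $n$ and $u$.
\end{enumerate}
Then
\[
\Av(\Lambda)\ge M-d^2 .
\]
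In particular, a guarantee $\mathbb{MSE}(\hr)\le\big(1+\frac{\lambda+o(1)}n\big)\mathbb{MSE}(\hr^{\rm CWLS})$ forces $\lambda\ge M-d^2$.
\end{thm}

By Theorem~\ref{thm3}, the bound on $\Av(\Lambda)$ is attained for every POVM. Condition (c) holds whenever the guarantee is valid in the regression model $\Theta$, where positivity of $\rho$ is not imposed. Condition (a) places no restriction on the estimator, and it is the typical case.

\begin{prop}\label{prop1}
The following POVMs are nondegenerate:
\begin{enumerate}
\item[(i)] almost every POVM, for each $d$ and $M\ge d^2$, when the $v_m^\dagger$ are the rows of a Haar-random $M\times d$ isometry;
\item[(ii)] every POVM with $d=2$;
\item[(iii)] every tensor product of two POVMs with $d=2$.
\end{enumerate}
\end{prop}

\begin{rem}\label{remopen}
For a product POVM on $N$ qubits, the $T_\psi(\zeta)$ span at most $3^N$ complex dimensions. Such POVMs are degenerate for $N\ge3$, since then $2\cdot3^N<4^N$. Theorems~\ref{thm1}--\ref{thm3} apply to them in full, but we have proved Theorem~\ref{thm4} for them only under (b) or (c).
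\end{rem}

\section{Examples}\label{sec5}

\subsection{Randomly Chosen Settings}

\begin{exam}\label{ex1}
Suppose that the effects form $K$ groups, each summing to $\mathsf I/K$, and that $M=d^2+K-1$. A complete set of mutually unbiased bases is an instance, with $K=d+1$. Let $\mathbf 1_j$ be the indicator of group $j$. The range of $A$ consists of the vectors with equal group sums, so
\[
Q=D^{1/2}\Big(K\sum_j\mathbf 1_j\mathbf 1_j^\top-\mathbf 1\mathbf 1^\top\Big)D^{1/2}.
\]
Thus $Q_{mm}=(K-1)p_m$. Also $QS_uQ=0$, because $Au$ has zero group sums. Therefore
\[
\Gamma(\rho,u)=\tr(QS_u^2)=(M-d^2)\|u\|_\rho^2 .
\]
With $\gamma=0$, the estimate \eqref{rw} loses $M-d^2$ copies at every state and for every observable. So the bound $\lambda\ge M-d^2$ in Theorem~\ref{thm4} is also sharp.
\end{exam}

\subsection{Pauli Measurements}

\begin{exam}
Take the six-outcome Pauli POVM on a qubit with Bloch vector $r$. The Fisher metric is $\sum_j \mathrm dr_j^2/(3(1-r_j^2))$, and $\Gamma=2\|u\|_\rho^2$ by Example~\ref{ex1}. For a constant gain, \eqref{lam} shows that the number of copies lost in estimating $r_j$ is
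\[
2-3\gamma(1-3r_j^2)+\tfrac34\gamma^2r_j^2(1-r_j^2).
\]
With the true weights it would be $-3\gamma(1-r_j^2)+\frac34\gamma^2r_j^2(1-r_j^2)$, which is negative for $0<\gamma\le4$. Learning the weights adds the constant $2$. It also changes the terms linear in $\gamma$, which now sum to zero over $j$ when $|r|=1$.
\end{exam}

\begin{exam}
The POVM in Example~1 of \citet{mu} is the tensor square of the previous one, with $M=36$ and $d=4$. By Theorems~\ref{thm3} and~\ref{thm4} and Proposition~\ref{prop1}(iii), its optimal average cost over all estimators is exactly $20$ copies.
\end{exam}

\section{Conclusions}\label{sec6}

For rank-one measurements, the uniform improvement of the MSE matrix by regularization requires knowledge of the true weights. Without that knowledge, each outcome beyond $d^2$ costs one copy on average along the pure states. Two weighted regressions attain this cost, and a ridge penalty only moves error between observables. It remains open whether strongly biased estimators can do better for the degenerate POVMs of Remark~\ref{remopen}. Separate binary measurements are also not covered here, since the effects $\mathsf I-\mathsf E_m$ do not have rank one.

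\appendix
\section*{Appendix A}
\renewcommand{\thesection}{A}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The following notation is used in both appendices. For an estimator $\hr$ and $\rho\in\Theta$, put
\[
Z=n(\hr-\hr^{\rm CWLS}),\qquad \beta(\rho)=\E_\rho Z,\qquad R_\rho(O)=\operatorname{Var}_\rho\tr(OZ).
\]
Thus $\beta$ is $n$ times the bias. It is a polynomial in $\rho$ with values in $\cT$. The normal equations give
\begin{equation}\label{zu}
\langle Z,u\rangle_\rho=ns_u^\top(A\hr-y).
\end{equation}
We also write $\Xi(\rho)=\sum_m(\log p_m)\mathsf E_m$ and $\rho_\psi=\psi\psi^\dagger/\|\psi\|^2$.

In a generic plane $\cV$, choose an orthonormal basis $a,b$ with $v_m^\dagger b\ne0$ for all $m$. Then
\[
\ell_m(z):=v_m^\dagger(a+zb)=(v_m^\dagger b)(z-z_m)
\]
with distinct $z_1,\dots,z_M$. Let $\rho(z)=\rho_{a+zb}$, so that $p_m=|\ell_m|^2/(1+|z|^2)$. Let $\partial_1,\partial_2$ be the derivatives in $\operatorname{Re}z$ and $\operatorname{Im}z$, and put $f^\Sigma=f(\rho,\partial_1\rho)+f(\rho,\partial_2\rho)$.

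\subsection{Proof of Theorem \ref{thm1}}

Apply \eqref{curve} along $\partial_1$ and $\partial_2$ and add. By \eqref{flip} with $\zeta=b$ and $\zeta=ib$, the terms containing $\Xi''$ cancel. With $G_j=\E\langle Z,\partial_j\rho\rangle_\rho$, we get
\[
\cE_n^\Sigma=2\partial_1G_1+2\partial_2G_2+H,\qquad H=\sum_j\E\langle Z,\partial_j\rho\rangle_\rho^2\ge G_1^2+G_2^2 .
\]
Multiply by the squared cutoff $\chi_L^2$ of Lemma~\ref{lemplane} and integrate by parts. Since $4|\chi_LG_j\partial_j\chi_L|\le\frac12\chi_L^2G_j^2+8(\partial_j\chi_L)^2$,
\begin{equation}\label{fin}
\int\chi_L^2\cE_n^\Sigma\ge\frac12\int\chi_L^2H-8\int|\nabla\chi_L|^2 .
\end{equation}

(i) By \eqref{gm} we have $\bar\cE_n\ge-n$, so $\Av_\cV(\cE_n)$ is defined, and we may assume it is finite. Let $L\to\infty$ in \eqref{fin}. Dominated convergence and Fatou's lemma give $4\pi\Av_\cV(\cE_n)\ge\frac12\int H\ge0$.

Suppose the average is zero. Then $H\equiv0$ by continuity. Fix any frequency vector $y$ and put $g=A\hr(y)-y$, so that $\sum_mg_m=0$. This $y$ has positive probability at each $z\notin\{z_m\}$. Hence \eqref{zu} gives $\partial_j\sum_mg_m\log|z-z_m|^2=0$ for $j=1,2$, that is,
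\[
\sum_m\frac{g_m}{z-z_m}\equiv0 .
\]
The poles are distinct, so $g=0$. Every coordinate vector is a possible $y$, so $A$ is onto. Thus $M=d^2$ and $\hr=A^{-1}y$. Conversely, this estimator equals $\hr^{\rm CWLS}$ and has zero excess. Averaging over $\cV$ gives the claim for $\Av$.

(ii) Fix a generic plane and choose $L$ with $ce^{-2L}=\epsilon$, where $c$ is from Lemma~\ref{lemplane}. The hypothesis holds on the support of $\chi_L$, so \eqref{fin} gives
\[
\lambda\int\chi_L^2\sum_j\|\partial_j\rho\|_\rho^2\le8\int|\nabla\chi_L|^2=O(1/L).
\]
The integral on the left tends to $4\pi$ by \eqref{gm}. \qed

\subsection{Proof of Theorem \ref{thm2}}

Put $k=M-d^2$. For $\eta\in\mathbb R^M$, the Cauchy--Binet formula gives
\[
\Phi(\eta):=\log\det\big(A^\top\diag(e^{-\eta})A\big)+\sum_m\eta_m
=\log\sum_{|J|=d^2}\det(A_J)^2\prod_{m\notin J}e^{\eta_m},
\]
where $A_J$ consists of the rows indexed by $J$. Differentiating the first expression twice, we obtain
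\[
\frac{\mathrm d^2}{\mathrm dx^2}\Phi(\log p+xs_u)\Big|_{x=0}=\tr(PS_u^2)-\tr(PS_uPS_u)=\Gamma(\rho,u).
\]
Since $\Phi(\eta+c\mathbf 1)=\Phi(\eta)+kc$, this second derivative is unchanged when multiples of $\mathbf 1$ are added to the point or to the direction.

Take $\eta_m(z)=\log|\ell_m(z)|^2$. Then $\eta$ differs from $\log p$, and $\partial_j\eta$ from $s_{\partial_j\rho}$, by multiples of $\mathbf 1$. Each $\eta_m$ is harmonic away from $z_m$. So the chain rule gives, for $z\notin\{z_m\}$,
\[
\Gamma^\Sigma=\Delta\,\Phi(\eta(z))=\Delta\log\sum_J|q_J(z)|^2,\qquad q_J=\det(A_J)\prod_{m\notin J}\ell_m .
\]
Each nonzero $q_J$ is a polynomial of degree exactly $k$. These polynomials have no common zero. Indeed, row $m$ of $A$ is nonzero, so some $J\ni m$ has $\det A_J\neq0$, and $q_J(z_m)\ne0$ because the $z_j$ are distinct.

Hence $\log\sum_J|q_J|^2$ is smooth on all of $\C$. Its radial derivative is $2k/|z|+O(|z|^{-2})$ at infinity, so the divergence theorem yields $\int_\C\Gamma^\Sigma=4\pi k$. (This is the classical identity between the area and the degree of the projective curve $z\mapsto[q_J(z)]$.) Lemma~\ref{lemplane} finishes the proof. \qed

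\subsection{Proof of Theorem \ref{thm3}}

All estimates below are uniform for $\rho$ in a compact subset of $\Theta$ and for bounded $u$. Let $\varepsilon=\sqrt nD^{-1/2}(y-p)$. It is a normalized sum of bounded, centered, independent vectors with covariance $I-\sqrt p\sqrt p^{\,\top}$, so its moments converge to the Gaussian ones.

The estimator is bounded, and $y$ leaves a fixed neighborhood of $p$ with exponentially small probability. Within a small such neighborhood and for large $n$, we have $\hr^{\rm RW}=g(y,1/n)$ with $g$ smooth. The residuals vanish at $y=p$, so changing the weights has no first-order effect there. Hence both $\hr(y,0)$ and $g(y,0)$ have $\hr^{\rm CWLS}$ as their linear Taylor polynomial at $p$. With $\delta=A\hr^{\rm RW}$, this gives
\[
\sqrt nD^{-1/2}(\widetilde p-p)=P\varepsilon+r_1,\qquad \sqrt nD^{-1/2}(\delta-y)=-Q\varepsilon+r_2,
\]
where $r_1,r_2=O((1+\|\varepsilon\|^2)/\sqrt n)$. Subtracting the normal equations of \eqref{rw} from \eqref{zu},
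\begin{align*}
\langle Z,u\rangle_\rho&=n\sum_m(\delta_m-y_m)(s_u)_m\frac{\widetilde p_m-p_m}{\widetilde p_m}-\gamma(y)\tr(\hr^{\rm RW}u)\\
&=-\varepsilon^\top QS_uP\varepsilon-\gamma(p)\tr(\rho u)+O\big((1+\|\varepsilon\|^3)/\sqrt n\big).
\end{align*}
In the Gaussian limit, $Q\varepsilon$ and $P\varepsilon$ are independent, with covariances $Q$ and $P-\sqrt p\sqrt p^{\,\top}$. Also $QS_u\sqrt p=QD^{-1/2}Au=0$. Therefore $\beta\to\beta^\gamma$ and $\operatorname{Var}\langle Z,u\rangle_\rho\to\Gamma(\rho,u)$.

To handle the derivative of $\beta$, expand one order further:
\[
Z=Z_0(\varepsilon)+n^{-1/2}Z_1(\varepsilon)+O\big((1+\|\varepsilon\|^4)/n\big).
\]
Here $Z_0$ is a constant plus a quadratic form, $Z_1$ is a cubic polynomial, and their coefficients do not depend on $n$. By Lemma~\ref{lemdec}, $\partial_u\beta=\sqrt n\,\E(Z\,s_u^\top D^{1/2}\varepsilon)$. The contribution of $Z_0$ does not depend on $n$, since third moments of $\varepsilon$ scale as $n^{-1/2}$. That of $Z_1$ converges, and the remainder tends to zero. So $\partial_u\beta$ converges locally uniformly on the open set $\Theta$, and its limit must be $\partial_u\beta^\gamma$. Now \eqref{dec} gives \eqref{lam}.

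Finally, consider the curve $x\mapsto\rho_{\psi+x\phi}$, whose tangent at $0$ is $\sqrt2u_\phi$. As in \eqref{curve},
\[
(\Lambda^\gamma-\Gamma)(\rho,\rho')=2G'+G^2-2\tr(\beta^\gamma\Xi''),\qquad G=-\gamma(p)\tr(\rho\rho').
\]
The purity is constant along the curve, so $G\equiv0$. By \eqref{flip}, the last term changes sign when $\phi$ is replaced by $i\phi$. Hence $\overline{\Lambda^\gamma}=\overline\Gamma$, and Theorem~\ref{thm2} gives the average. \qed

\subsection{Proof of Theorem \ref{thm4}}

By Lemma~\ref{lembias}, condition (c) makes $\beta$ bounded near each pure state of $\cD$, and so implies (b). We therefore assume (a) or (b).

Lemma~\ref{lemvar} detects the curvature only under a prior of full dimension. We thus work at a small depth $t$ inside the state space, and must show that the bias gains nothing from this displacement. Let $\mathcal B$ be an open ball of trace-one matrices around $\mathsf I/d$ whose closure consists of full-rank states. Fix $\chi\in C_c^\infty(\Omega)$, and a relatively compact open set $\Omega_0\subset\Omega$ containing its support. Fix $\omega\in C_c^\infty(\mathcal B)$ with $\int\omega^2=1$. For $(\psi,\sigma)\in\Omega_0\times\mathcal B$ and $t=t_n$, put
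\[
\rho_t=(1-t)\rho_\psi+t\sigma,\qquad \Xi_t=\Xi(\rho_t),\qquad B_n(\psi,\sigma)=t\beta(\rho_t).
\]
The function $\Xi_t$ is smooth in $(t,\psi,\sigma)$, including at $t=0$. Let $\partial_\zeta$ denote the real derivative in $\psi$ along $\zeta\in\C^d$.

For any test function $h$ on a line we have $\int h^2(2G'+G^2)=\int(hG-2h')^2-4\int h'^2$. So \eqref{curve} gives, for all $h\in C_c^\infty(\Omega_0\times\mathcal B)$,
\begin{equation}\label{basic}
\iint h^2\Big[R_{\rho_t}(\partial_\zeta\Xi_t)-\frac2t\tr(B_n\partial_\zeta^2\Xi_t)\Big]
\le\iint h^2\cE_n(\rho_t,\partial_\zeta\rho_t)+4\iint(\partial_\zeta h)^2 .
\end{equation}
By hypothesis, the right side is bounded above as $n\to\infty$ and $t\to0$.

\medskip\noindent
\emph{Step 1. There is a choice with $t_n\to0$ and $nt_n^2\to\infty$ for which $B_n$ is bounded and tends to zero weakly$^*$ in $L^\infty(\Omega_0\times\mathcal B)$.}

Under (b), compactness gives $\|\beta\|\le\epsilon_n\sqrt n$ on all states near $\{\rho_\psi:\psi\in\overline{\Omega}_0\}$, where $\epsilon_n\to0$. We may assume $\epsilon_n\ge n^{-1/2}$. Then $t_n=(n\epsilon_n)^{-1/2}$ works, since $\|B_n\|\le\sqrt{\epsilon_n}$.

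Under (a), take $t_n=n^{-1/4}$. For a fixed $c>0$, the ball of radius $ct$ around $\rho_t$ consists of matrices $(1-t)\rho_\psi+t\sigma'$ with $\sigma'$ a state. For $t\le1/2$ these lie in a fixed compact subset of $\cD$, so Lemma~\ref{lembias} shows that $B_n$ is bounded. Let $B$ be any weak$^*$ limit point. Drop $R\ge0$ in \eqref{basic}, multiply by $t$, and pass to the limit. By \eqref{flip},
\[
\iint h^2\tr\big(B\,(T_\psi(\zeta)+T_\psi(\zeta)^\dagger)\big)\le0 .
\]
Replacing $\zeta$ by $i\zeta$ reverses the sign, so the integral is zero. As $h$ is arbitrary, the trace vanishes almost everywhere, simultaneously for a countable dense set of $\zeta$. Nondegeneracy gives $B=0$ almost everywhere.

\medskip\noindent
\emph{Step 2. For each fixed $O$, we have $t^2\iint\chi^2\omega^2R_{\rho_t}(O)\to0$.}

Let $u=u_{\rho_t}(O)$. By \eqref{dec}, $0\le R_{\rho_t}(O)\le C-2\tr(O\partial_u\beta)$. The derivative of $B_n$ in $\sigma$ along $u$ is $t^2\partial_u\beta$. Integration by parts in $\sigma$ therefore gives
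\[
t^2\iint\chi^2\omega^2R_{\rho_t}(O)\le O(t^2)+2\iint\chi^2\tr(OB_n)\operatorname{div}_\sigma(\omega^2u).
\]
The divergence converges uniformly as $t\to0$, so the right side tends to zero by Step~1.

\medskip\noindent
\emph{Step 3. Passing to the limit.}

Fix a generic plane with basis $a,b$. Take $h=\chi\omega$ in \eqref{basic} and sum over $\zeta\in\{b,ib\}$. By \eqref{flip}, $\sum_\zeta\partial_\zeta^2\Xi_0$ is a multiple of $\mathsf I$, and so is orthogonal to $B_n$. Moreover, $t^{-1}\sum_\zeta\partial_\zeta^2(\Xi_t-\Xi_0)$ converges uniformly. By Step~1, the total term containing $B_n$ tends to zero.

Next, $\partial_\zeta\Xi_t-\partial_\zeta\Xi_0=O(t)$, and $R_\rho$ is a nonnegative quadratic form. Step~2, applied to a basis of observables, gives
\[
\iint h^2R_{\rho_t}(\partial_\zeta\Xi_t-\partial_\zeta\Xi_0)\to0 .
\]
By Minkowski's inequality, we may thus replace $\partial_\zeta\Xi_t$ by $\partial_\zeta\Xi_0$ in the lower limit of the $R$ term. The observable $\partial_\zeta\Xi_0$ does not depend on $\sigma$, and $u_{\rho_\psi}(\partial_\zeta\Xi_0)=\partial_\zeta\rho_\psi$. So Lemma~\ref{lemvar} applies for each $\psi$, and we obtain
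\begin{equation}\label{lim}
\int\chi^2\sum_\zeta(\Gamma-\Lambda)(\rho_\psi,\partial_\zeta\rho_\psi)\le4\int\sum_\zeta(\partial_\zeta\chi)^2 .
\end{equation}

This holds for every $\chi\in C_c^\infty(\Omega)$. Write $\psi=a+zb+w$ with $w\perp b$, and take $\chi=\chi_L(z)\kappa(w)$, where $\int\kappa^2=1$ and the support of $\kappa$ shrinks to $0$. Then \eqref{lim} becomes
\[
\int_\C\chi_L^2(\Gamma^\Sigma-\Lambda^\Sigma)\le4\int_\C|\nabla\chi_L|^2 .
\]
By Fubini's theorem, $\Lambda^\Sigma$ is integrable for almost every $\cV$. Letting $L\to\infty$ and using Theorem~\ref{thm2}, we get $\Av_\cV(\Lambda)\ge M-d^2$ for these $\cV$. Averaging over $\cV$ proves the bound. The last assertion is the case $\Lambda=\lambda\|u\|_\rho^2$, by \eqref{gm}. \qed

\subsection{Proof of Proposition \ref{prop1}}

Let $\cO(\psi)$ be the complex span of the $T_\psi(\zeta)$. Since $T_\psi(e^{i\pi/4}\zeta)=iT_\psi(\zeta)$, nondegeneracy means that $\cO(\psi)+\cO(\psi)^\dagger=\C^{d\times d}$ for some $\psi$.

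(i) This condition makes sense for arbitrary vectors $v_m$. It is invariant under $v_m\mapsto Wv_m$, $\psi\mapsto(W^\dagger)^{-1}\psi$ for invertible $W$, and it is the nonvanishing of a real rational function. A Haar isometry arises by normalizing Gaussian vectors with such a $W$. So one unnormalized example suffices.

Take $\psi=(1,0,\dots,0)$ and $v_m=(1,x_m)$ for $m\le d^2$, with generic $x_m\in\C^{d-1}$. These $\mathsf E_m$ form a basis of the Hermitian matrices. The real parts of complex polynomials of degree at most two in $\bar x$ form a real space of dimension $d(d+1)-1\ge d^2$. They therefore take arbitrary values at $d^2$ generic points. This proves the condition for $M=d^2$. It persists when further vectors in general position and of small norm are added.

For (ii) and (iii), it suffices to find $\psi,\psi'\in\Omega$ with $\cO(\psi)+\cO(\psi')^\dagger=\C^{d\times d}$. Indeed, the relevant minors are rational in $(\psi,\overline{\psi'})$, and such a function vanishes identically if it vanishes whenever $\psi'=\psi$.

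(ii) For $\psi=a+zb$ put $F_j=\sum_m(z-z_m)^{-j}\mathsf E_m$. Then $F_0=\mathsf I$ and $\cO(\psi)=\operatorname{span}(F_0,F_1,F_2)$. The values of $F_1(z)$ span $\C^{2\times2}$, since its residues do. So the three components of $F_1$ modulo $\mathsf I$ have a nonzero Wronskian, and $F_0,\dots,F_3$ form a basis for all but finitely many $z$. Choose $\psi'$ with this property, and put $\cO'=\cO(\psi')^\dagger$, which has dimension three. Then choose $\psi$ with this property and with $F_1\notin\cO'$. Writing $\cO=\cO(\psi)$, we have $\cO+\cO'=\C^{2\times2}$.

(iii) Make these choices in each factor $j=1,2$. Let $\nu_j,\nu_j'$ be linear functionals with kernels $\cO_j,\cO_j'$. Within each factor, $\nu_j(F_3)\ne0$ and $\nu_j'(F_1)\ne0$. The space
\[
\mathcal S=\cO_1\otimes\cO_2+\cO_1'\otimes\cO_2'
\]
has dimension $9+9-4=14$. Hence it is the common kernel of $\nu_1\otimes\nu_2'$ and $\nu_1'\otimes\nu_2$.

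Let $\psi'=\psi_1'\otimes\psi_2'$ and $\psi_\tau=\psi_1\otimes\psi_2+\tau b_1\otimes b_2$, and put $\mathcal S_\tau=\cO(\psi_\tau)+\cO(\psi')^\dagger$. Here $\cO(\psi')^\dagger=\cO_1'\otimes\cO_2'$. Write $f_m,g_l$ for the numbers $(z-z_m)^{-1}$ of the two factors. Then $\cO(\psi_\tau)$ consists of the matrices
\[
\sum_{m,l}\frac{q(f_m,g_l)}{(1+\tau f_mg_l)^2}\,\mathsf E_m\otimes\mathsf E_l,
\]
where $q$ has degree at most two in each variable. In particular, $\mathcal S_\tau$ contains an $O(\tau)$ perturbation of a basis of $\mathcal S$.

Choose $\alpha$ with $F_2+\alpha F_1\in\cO_1'$. The polynomial $q=f^2+\alpha f$ gives the matrix
\[
(F_2+\alpha F_1)\otimes\mathsf I-2\tau Y_1+O(\tau^2),\qquad Y_1=(F_3+\alpha F_2)\otimes F_1 .
\]
Its first term lies in $\cO_1'\otimes\cO_2'$, so $\mathcal S_\tau$ contains $Y_1+O(\tau)$ for $\tau\ne0$. We have $(\nu_1\otimes\nu_2')(Y_1)\ne0$ and $(\nu_1'\otimes\nu_2)(Y_1)=0$. Exchanging the factors gives a matrix $Y_2$ with the two roles reversed. Thus $\mathcal S$, $Y_1$ and $Y_2$ span $\C^{4\times4}$, and so does $\mathcal S_\tau$ for small $\tau\neq0$. \qed

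\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Here we prove the four lemmas used above.

\begin{lem}\label{lemdec}
For any estimator, $\partial_u\beta=\E_\rho(Z\,ns_u^\top y)$. For $u=u_\rho(O)$,
\begin{equation}\label{dec}
\cE_n(\rho,u)=2\tr(O\partial_u\beta)+(\tr(O\beta))^2+R_\rho(O).
\end{equation}
Along a smooth curve $\rho(x)$ in $\Theta$, we have $u_\rho(\Xi')=\rho'$, and with $G=\tr(\Xi'\beta)$,
\begin{equation}\label{curve}
\cE_n(\rho,\rho')=2G'+G^2-2\tr(\beta\Xi'')+R_\rho(\Xi').
\end{equation}
Moreover, for $\psi\in\Omega$ and modulo multiples of $\mathsf I$,
\begin{equation}\label{flip}
\partial_\zeta^2\,\Xi(\rho_\psi)\equiv-T_\psi(\zeta)-T_\psi(\zeta)^\dagger\equiv-\partial_{i\zeta}^2\,\Xi(\rho_\psi).
\end{equation}
\end{lem}

\begin{proof}
The covariance of a statistic with the score is the derivative of its mean. This derivative is $u+\partial_u\beta/n$ for $\hr$. It is $u$ for $\hr^{\rm CWLS}$, which is unbiased at every state when its weights are held fixed. This proves the first claim.

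Squaring $n\tr(O(\hr-\rho))=ns_u^\top y+\tr(OZ)$ and taking expectations gives \eqref{dec}. Along a curve, $\Xi'=A^\top s_{\rho'}$, so $u_\rho(\Xi')=\rho'$. The product rule then gives \eqref{curve}.

Finally, $\Xi(\rho_\psi)\equiv\sum_m\log|v_m^\dagger\psi|^2\,\mathsf E_m$ and $\partial_\zeta^2\log|v_m^\dagger\psi|^2=-2\operatorname{Re}\big[(v_m^\dagger\zeta/v_m^\dagger\psi)^2\big]$.
\end{proof}

\begin{lem}\label{lemplane}
In a generic plane, $\Av_\cV(f)=\frac1{4\pi}\int_\C f^\Sigma$. There are $c>0$ and functions $\chi_L\in C_c^\infty(\C\setminus\{z_1,\dots,z_M\})$, $L\ge1$, such that $0\le\chi_L\le1$, $\chi_L\to1$ pointwise off the $z_m$, $\int|\nabla\chi_L|^2=O(1/L)$, and $\min_mp_m\ge ce^{-2L}$ on the support of $\chi_L$.
\end{lem}

\begin{proof}
Let $\psi$ be the normalization of $a+zb$, and let $\phi$ be the normalized component of $b$ orthogonal to $\psi$. Then
\[
(\partial_1\rho,\partial_2\rho)=\frac{\sqrt2}{1+|z|^2}\,(u_\phi,u_{i\phi}),\qquad f^\Sigma=\frac{4\bar f}{(1+|z|^2)^2}.
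\]
The value $\bar f$ does not depend on the phases of $\psi$ and $\phi$. The uniform law of the state has density $\pi^{-1}(1+|z|^2)^{-2}$, which gives the first claim.

Fix $\vartheta\in C_c^\infty(-1,1)$ with $0\le\vartheta\le1$ and $\vartheta(0)=1$, and put $\chi_L=\prod_m\vartheta(L^{-1}\log|z-z_m|)$. Each factor has Dirichlet integral $2\pi L^{-1}\int\vartheta'^2$. On the support we have $|z-z_m|\ge e^{-L}$, which gives the bound on $p_m$.
\end{proof}

\begin{lem}\label{lembias}
Let $\mathcal K\subset\Theta$ be compact. Suppose that $\cE_n(\rho,u)\le K\|u\|_\rho^2$ on a trace-one ball of radius $r\le1$ around $\rho_0$ that is contained in $\mathcal K$. Then $\|\beta(\rho_0)\|\le C/r$, where $C$ depends only on $\mathcal K$, $K$ and the POVM.
\end{lem}

\begin{proof}
Fix $O$ with $\|O\|=1$. The solution of $\rho'=u_\rho(O)$, $\rho(0)=\rho_0$, stays in the ball for $|x|\le cr$. By \eqref{dec}, the function $G=\tr(O\beta(\rho(x)))$ satisfies $2G'+G^2\le K'$ for a constant $K'>0$.

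Wherever $G^2>2K'$, we have $(1/G)'\ge1/4$. So if $G(0)^2>2K'$, then $|G|$ increases and blows up within time $4/|G(0)|$, forward if $G(0)<0$ and backward if $G(0)>0$. Since $G$ is finite, $|G(0)|\le\max\{\sqrt{2K'},4/(cr)\}$.
\end{proof}

\begin{lem}\label{lemvar}
Let $t=t_n\to0$ with $nt^2\to\infty$. Let $\rho=(1-t)\rho_0+t\sigma$, where $\sigma$ has density $\omega^2$ on the trace-one Hermitian matrices and $\omega\in C_c^\infty$. Then every sequence of estimators satisfies
\[
\int\omega^2R_\rho(O)\,\mathrm d\sigma\ge\Gamma\big(\rho_0,u_{\rho_0}(O)\big)-o(1),
\]
uniformly for bounded $O$ and for $\rho_0$ in a compact subset of $\Theta$.
\end{lem}

\begin{proof}
Put $u=u_\rho(O)$ and $c(\rho)=s_u+\tr(O\rho)\mathbf 1$. Then $\tr(O\hr^{\rm CWLS})=c^\top y$ and $A^\top c=O$, and $Dc$ lies in the range of $A$. Differentiate the last two facts along $w\in\cT$. This gives $PD^{1/2}\partial_wc=0$ and $QD^{1/2}(\partial_wc+S_wc)=0$. Since $QD^{1/2}s_w=0$, we obtain
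\[
D^{1/2}\partial_wc=-QS_uD^{1/2}s_w .
\]
Let $(w_j)$ be a basis of $\cT$ that is orthonormal at $\rho_0$, and put $k_j=\partial_{w_j}c(\rho_0)$. At $\rho_0$, the vectors $D^{1/2}s_{w_j}$ and $\sqrt p$ form an orthonormal basis of the range of $P$, and $QS_u\sqrt p=0$. Hence
\[
\sum_jk_j^\top D(\rho_0)k_j=\Gamma\big(\rho_0,u_{\rho_0}(O)\big)=:\Gamma_0 .
\]
Because $A^\top k_j=0$, the statistic $k_j^\top y$ has mean zero and is uncorrelated with every score, at every $\rho$.

Let $\pi$ be the density of $\rho$, and let $\mathcal L_\rho(y)$ be the likelihood. Where $\pi>0$, define
\[
Y=\sum_j(k_j^\top y)\,\partial_{w_j}\log(\pi\mathcal L_\rho)=\sum_j(k_j^\top y)\big(ns_{w_j}^\top y+\partial_{w_j}\log\pi\big).
\]
Then $\E_\rho Y=0$ for each $\rho$, and therefore
\begin{equation}\label{vt}
\int\pi R_\rho(O)\ge2\int\pi\,\E_\rho\big(Y\tr(OZ)\big)-\int\pi\,\E_\rho Y^2 .
\end{equation}
In $\tr(OZ)=n\tr(O\hr(y))-nc(\rho)^\top y$, only the second term depends on $\rho$. Integrating by parts in $\rho$ for each $y$ removes the estimator:
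\[
\int\pi\,\E_\rho\big(Y\tr(OZ)\big)=n\sum_j\int\pi\,\E_\rho\big[(k_j^\top y)(\partial_{w_j}c^\top y)\big]=\sum_j\int\pi\,k_j^\top D\,\partial_{w_j}c=\Gamma_0+O(t).
\]

It remains to bound $Y$. Since $\int|\nabla\pi|^2/\pi=O(t^{-2})$, the part containing $\log\pi$ has mean square $O(1/(nt^2))$, which tends to zero. The other part is $\sum_jU_jV_j$, with $U_j=\sqrt n\,k_j^\top y$ and $V_j=\sqrt n\,s_{w_j}^\top y$. These are normalized sums of bounded, centered, independent terms, and each $U_j$ is uncorrelated with each $V_l$. Their fourth moments equal the Gaussian ones up to $O(1/n)$, so
\[
\E_\rho\Big(\sum_jU_jV_j\Big)^2=\sum_{j,l}(k_j^\top Dk_l)\langle w_j,w_l\rangle_\rho+O(1/n)=\Gamma_0+o(1).
\]
The right side of \eqref{vt} is therefore $\Gamma_0-o(1)$.
\end{proof}

\end{document}
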